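# A short proof of the regret bounds for distributed online optimization over jointly connected digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the logarithmic and square-root agent regret bounds of Mateos-Núñez and Cortés for unconstrained online convex optimization over jointly connected, weight-balanced digraphs. We control the disagreement through the sum of pairwise absolute differences, whose contraction only has to be checked on indicator vectors. We control the trajectories by examining the midpoint of a single subgradient step. The proof imports no consensus theorem and recovers both bounds with their original constants. We also observe that the hypotheses of the logarithmic bound, as originally stated, cannot all hold. Our argument does not use this fact, and it yields logarithmic regret under weaker hypotheses that can be met.**

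***Index Terms*—distributed optimization; online optimization; agent regret; doubly stochastic matrices.**

## I. Introduction

When data reaches the nodes of a network gradually, each node must act before it knows the cost of its action and without seeing the costs of the others. In the usual model, $N$ agents face the objective

$$\sum_{t=1}^T\sum_{i=1}^N f_t^i(x),$$

and agent $i$ learns the convex function $f_t^i:\mathbb{R}^d\to\mathbb{R}$ after acting in round $t$. Mateos-Núñez and Cortés [1] introduced a family of subgradient algorithms for this problem, with disagreement feedback of arbitrary order. Their main results, Theorems VI.1 and VI.2 of [1], bound the regret of every agent by $\mathcal O(\log T)$ for locally strongly convex costs and by $\mathcal O(\sqrt T)$ for convex costs satisfying an angle condition. There are two difficulties: the network may be disconnected in every round, and no projection keeps the estimates bounded. Here we settle each with a brief direct argument.

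*Literature review:* The centralized regret analysis is due to Zinkevich [2] and to Hazan, Agarwal, and Kale [3]. Distributed versions on fixed graphs appear in [4], [5]. The monograph [6] presents the now standard pattern, which adds a consensus error to the centralized estimate and bounds that error by unrolling the dynamics. We follow this pattern. For the unconstrained, higher-order dynamics, the only proof we know is the one in [1]. It goes through nine intermediate results and a consensus theorem, which is quoted from [7] and proved in [8, Lemmas 1–5] by tracking the sample variance. From [1] we keep the diagonalization of the feedback matrix, the plan of bounding the mean estimate through centrality, and the derivation of centrality from strong convexity.

Our mixing lemma also has precedents. Waiting for the first edge across a cut, and gaining half the minimum weight there, comes from [8]. The sum of pairwise absolute differences is Gini's mean difference up to scaling, and its monotonicity under doubly stochastic matrices is classical [9]. Level-set arguments for mixing go back to [10], [11], and ours can be viewed as a deterministic form of the evolving-set bound on total variation described in [12]. Inductive bounds on gradient descent under conditions that push distant iterates inward also appear in [13].

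*Statement of contributions:* We prove both theorems of [1] from first principles. The simplifications are the following.

1. One inequality for indicator vectors replaces the consensus theorem. Cuts are handled one at a time, so there is no variance decrement to apportion among them and no Poincaré-type inequality to prove.
2. A sign test at the midpoint of a step replaces the unions of cones, their convexity, the trigonometry, and the chord estimate in [1].
3. One telescoping sum gives both regret bounds. We need no network regret, no bound on the auxiliary states, and no restart at each doubling period.

The coefficient of $\log T$ also improves, from order $N^{7/2}$ to order $N^3$. Corollary VI.3 contains the statements of [1] with their exact constants. The material after that corollary identifies and repairs the inconsistency in the hypotheses of the logarithmic bound, and is not needed for the corollary.

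## II. Preliminaries

This section fixes notation and definitions.

*Linear algebra:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa(S):=\|S\|\|S^{-1}\|$, and $\otimes$ for the Kronecker product. The closed ball of radius $r$ about the origin is $\bar{\mathcal B}(r)$. The indicator row vector of $J\subseteq\{1,\dots,N\}$ is $\mathbf 1_J$.

*Convex functions:* A convex $f:\mathbb R^d\to\mathbb R$ whose subgradients have norm at most $H$ is $H$-Lipschitz. We call $f$ $p$-strongly convex on a convex set $\mathcal C$ if

$$f(y)\ge f(x)+g^\top(y-x)+\tfrac p2\|y-x\|^2 \tag{1}$$

for all $x,y\in\mathcal C$ and $g\in\partial f(x)$. Along a line with unit direction $e$, the *slope* $g^\top e$ of a convex function is nondecreasing. Adding (1) to its copy with $x$ and $y$ exchanged shows that the slope gains at least $p\ell$ over a segment of length $\ell$ in $\mathcal C$. We call $f$ $\beta$-central on a set if each $x$ in the set admits a minimizer $y$ of $f$ with

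$$g^\top(x-y)\ge\beta\|g\|\|x-y\|\quad\text{for all } g\in\partial f(x). \tag{2}$$

*Graph theory:* Let $\{\mathcal G_t\}_{t\ge1}$ be weighted digraphs on $\{1,\dots,N\}$. The Laplacian $\mathsf L_t$ is the diagonal matrix of weighted out-degrees minus the adjacency matrix. Its rows sum to zero, and $\mathcal G_t$ is weight-balanced if its columns do too. The sequence is $\delta$-nondegenerate if all edge weights exceed $\delta>0$. It is $B$-jointly connected if the union of the digraphs in each *block* of rounds $\{kB,\dots,(k+1)B-1\}$, $k\ge1$, is strongly connected. We write $d_{\max}$ for the largest weighted out-degree in rounds $1,\dots,T$.

## III. Problem statement

In round $t$, agent $i$ selects $x_t^i\in\mathbb R^d$ and then obtains some $g_t^i\in\partial f_t^i(x_t^i)$. The regret of agent $j$ against $u\in\mathbb R^d$ is

$$\mathcal R^j(u):=\sum_{t=1}^T\sum_{i=1}^N\big(f_t^i(x_t^j)-f_t^i(u)\big).$$

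We use two assumptions on the costs.

**(A1)** Each $f_t^i$ is convex, with subgradients of norm at most $H$.

**(A2)** There are $C_{\mathcal X}>0$ and $\beta\in(0,1]$ such that each $f_t^i$ has a nonempty set of minimizers contained in $\bar{\mathcal B}(C_{\mathcal X})$ and is $\beta$-central outside that ball.

All our estimates hold along each individual execution, so the costs may be chosen adaptively.

## IV. Dynamics for distributed online optimization

The algorithms of [1] have a state $\boldsymbol v_t\in(\mathbb R^{Nd})^K$ whose first component is $\boldsymbol x_t=(x_t^1,\dots,x_t^N)$. With $\boldsymbol g_t:=(g_t^1,\dots,g_t^N)$, the update is

$$\boldsymbol v_{t+1}=(\mathrm I-\sigma E\otimes\mathsf L_t\otimes\mathrm I_d)\boldsymbol v_t-\eta_t(\boldsymbol g_t,0,\dots,0). \tag{3}$$

The initial state is arbitrary. The learning rates $\eta_t$ are positive and nonincreasing, as they are in both theorems of [1]. The last assumption concerns the network and the gains.

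**(A3)** The digraphs are weight-balanced, $\delta$-nondegenerate, and $B$-jointly connected. We have $E=S_E\operatorname{diag}(\lambda_1,\dots,\lambda_K)S_E^{-1}\in\mathbb R^{K\times K}$ with $0<\lambda_1\le\dots\le\lambda_K$ and, for some $\tilde\delta\in(0,1)$,

$$\frac{\tilde\delta}{\lambda_1\delta}\le\sigma\le\frac{1-\tilde\delta}{\lambda_K d_{\max}}. \tag{4}$$

The value of $\tilde\delta$ in [1, (23)] is one choice that makes this interval nonempty. We define the mean estimate and the disagreement by

$$\bar x_t:=\frac1N\sum_{i}x_t^i,\qquad \Delta_t:=\max_i\|x_t^i-\bar x_t\|.$$

Because the columns of $\mathsf L_t$ sum to zero,

$$\bar x_{t+1}=\bar x_t-\eta_t\bar g_t,\qquad \bar g_t:=\frac1N\sum_i g_t^i. \tag{5}$$

Our bounds involve the constants

$$\begin{aligned}\mu&:=\sqrt K\,\kappa(S_E), & \Gamma&:=2\mu BN^2/\tilde\delta,\\ D&:=\mu\|\boldsymbol v_1\|+\Gamma H\eta_1,\qquad & R&:=(C_{\mathcal X}+D+H\eta_1)/\beta.\end{aligned}$$

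## V. Regret analysis

We first bound the regret in terms of $\Delta_t$ and $\bar x_t$, and then estimate these two quantities.

### A. Bound on agent regret

The first result is the computation of [2], [3] applied to (5). We set $1/\eta_0:=0$.

**Lemma V.1. (Regret in terms of the mean and the disagreement):** Assume (A1) and (A3), and fix $u\in\mathbb R^d$. For each $t$, let $p_t\ge0$ be such that (1) holds with $(f,x,g,y,p)=(f_t^i,x_t^i,g_t^i,u,p_t)$ for every $i$. (The value $p_t=0$ always qualifies.) Then

$$\frac2N\mathcal R^j(u)\le\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-p_t\Big)\|\bar x_t-u\|^2+\sum_{t=1}^T\big(6H\Delta_t+H^2\eta_t\big).$$

*Proof:* The Lipschitz property and (1) give

$$\begin{aligned}f_t^i(x_t^j)-f_t^i(u)&\le 2H\Delta_t+f_t^i(x_t^i)-f_t^i(u)\\&\le3H\Delta_t+(g_t^i)^\top(\bar x_t-u)-\tfrac{p_t}2\|x_t^i-u\|^2.\end{aligned}$$

Let $a_t:=\|\bar x_t-u\|^2$. By convexity, the average of $\|x_t^i-u\|^2$ over $i$ is at least $a_t$. By (5), $2\bar g_t^\top(\bar x_t-u)\le(a_t-a_{t+1})/\eta_t+H^2\eta_t$. Hence

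$$\frac2N\sum_i\big(f_t^i(x_t^j)-f_t^i(u)\big)\le\frac{a_t-a_{t+1}}{\eta_t}-p_ta_t+6H\Delta_t+H^2\eta_t.$$

Sum over $t$ and discard $-a_{T+1}/\eta_T$. ∎

### B. Bound on the disagreement

A single agent has $\Delta_t=0$, so we take $N\ge2$ in this subsection. The next lemma is the only place where connectivity is used.

**Lemma V.2. (Mixing over jointly connected digraphs):** Assume (A3), fix an eigenvalue $\lambda$ of $E$, and let $\mathsf P_t:=\mathrm I-\sigma\lambda\mathsf L_t$. For $1\le s\le t\le T$, each row $q$ of $\mathsf P_{t-1}\cdots\mathsf P_s$ (the identity if $s=t$) satisfies

$$\sum_m\Big|q_m-\frac1N\Big|\le\theta_{t-s},\qquad\text{where }\ \theta_n:=2\Big(1-\frac{2\tilde\delta}{N^2}\Big)^{\lfloor n/(2B)\rfloor}.$$

*Proof:* By (4) and weight balance, $\mathsf P_t$ is doubly stochastic. Its entries are at least $\tilde\delta$ on the diagonal and on the edges of $\mathcal G_t$, and zero elsewhere. On row vectors, consider the seminorm

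$$V(y):=\sum_{i<j}|y_i-y_j|,\qquad\text{for which}\quad V(\mathbf 1_J)=|J|(N-|J|)\le N^2/4.$$

Any $y$ equals a constant vector plus $\sum_ka_k\mathbf 1_{J_k}$, where $a_k\ge0$ and the $J_k$ are its superlevel sets. These sets are nested, so $V(y)=\sum_ka_kV(\mathbf 1_{J_k})$. For a doubly stochastic $Q$, the triangle inequality then shows that *a bound $V(yQ)\le cV(y)$ holds for all $y$ once it holds for indicators.*

Let $w:=\mathbf 1_J\mathsf P_t$. Its entries lie in $[0,1]$ and sum to $|J|$. Since $|a-b|\le a(1-b)+b(1-a)$ for $a,b\in[0,1]$,

$$V(w)\le\sum_{i\ne j}w_i(1-w_j)=V(\mathbf 1_J)-\sum_jw_j(1-w_j). \tag{6}$$

In particular, no $\mathsf P_t$ increases $V$ on any vector. If no edge of $\mathcal G_t$ has exactly one end in $J$, then $w=\mathbf 1_J$. If $(i,j)$ is such an edge, then one of $(\mathsf P_t)_{ij}$ and $(\mathsf P_t)_{jj}$ contributes to $w_j$ and the other to $1-w_j$. Both $w_j$ and $1-w_j$ are then at least $\tilde\delta$, so $w_j(1-w_j)\ge\tilde\delta/2$.

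Now let $J$ be nonempty and proper, and multiply $\mathbf 1_J$ successively by the matrices of one block. The vector is unchanged until the first matrix with an edge of this kind, which exists by joint connectivity. There $V$ drops by at least $\tilde\delta/2$, and afterwards it does not increase. Thus each block contracts $V$ by the factor $1-2\tilde\delta/N^2$ on indicators, and hence on all vectors.

Any $2B$ consecutive rounds contain a block, and $V(\mathbf 1_{\{i\}})<N$. Therefore $V(q)\le N\theta_{t-s}/2$. Finally, as $q$ sums to one,

$$\sum_m\Big|q_m-\frac1N\Big|\le\frac1N\sum_{m,n}|q_m-q_n|=\frac2NV(q).\qquad∎$$

**Proposition V.3. (Pointwise and cumulative disagreement):** Under (A1) and (A3), for $t\le T$,

$$\Delta_t\le\mu\min\{1,\theta_{t-1}\}\|\boldsymbol v_1\|+\mu H\sum_{s=1}^{t-1}\theta_{t-1-s}\,\eta_s. \tag{7}$$

Consequently,

$$\Delta_t\le D,\qquad\sum_{t=1}^T\Delta_t\le\Gamma\Big(\|\boldsymbol v_1\|+H\sum_{t=1}^T\eta_t\Big). \tag{8}$$

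*Proof:* Let $c_l$ be the $l$th row of $S_E^{-1}$ multiplied by $(S_E)_{1l}$. Then

$$c_lE=\lambda_lc_l,\qquad \sum_lc_l=(1,0,\dots,0),\qquad \sum_l\|c_l\|\le\mu.$$

So $\boldsymbol x_t$ is the sum over $l$ of the vectors $\boldsymbol y_t:=(c_l\otimes\mathrm I_{Nd})\boldsymbol v_t$. Fix $l$ and take $\lambda=\lambda_l$. By (3), $\boldsymbol y_{t+1}=(\mathsf P_t\otimes\mathrm I_d)\boldsymbol y_t+\boldsymbol b_t$, where $\|\boldsymbol y_1\|\le\|c_l\|\|\boldsymbol v_1\|$ and $\|b_t^m\|\le\|c_l\|H\eta_t$ for each agent $m$. Let $q(s)$ be the $i$th row of $\mathsf P_{t-1}\cdots\mathsf P_s$. Unrolling the recursion and subtracting the mean over agents gives

$$y_t^i-\bar y_t=\sum_m\Big(q_m(1)-\frac1N\Big)y_1^m+\sum_{s=1}^{t-1}\sum_m\Big(q_m(s+1)-\frac1N\Big)b_s^m.$$

Lemma V.2 bounds each sum over $m$. The first also has norm at most $\|\boldsymbol y_1\|$ by Cauchy–Schwarz, because $\sum_m(q_m-1/N)^2\le1$ for a probability vector $q$. Summing over $l$ proves (7). Both parts of (8) follow from $\mu\sum_{n\ge0}\theta_n=\Gamma$. ∎

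### C. Bound on the trajectories

We use centrality only through the following sign condition.

**Lemma V.4. (Subgradients point outward):** Let $f$ be a cost satisfying (A2), and let $g\in\partial f(x)$. If $\beta\|z\|>C_{\mathcal X}+\|z-x\|$, then $g^\top z\ge0$.

*Proof:* The hypothesis gives $\|x\|>C_{\mathcal X}$. Take $y$ as in (2) and put $w:=x-y\neq0$, so that $\|z-w\|<\beta\|z\|$. Expanding squares shows that the positive multiple $z':=(\|w\|/\|z\|)^2z$ of $z$ satisfies

$$\|z'-w\|=\frac{\|w\|}{\|z\|}\|z-w\|\le\beta\|w\|.$$

Hence $g^\top z'\ge g^\top w-\beta\|g\|\|w\|\ge0$ by (2). ∎

**Proposition V.5. (Boundedness of the estimates):** Under (A1)–(A3), $\|\bar x_t\|\le R$ and $\|x_t^i\|\le R+D$ for all $i$ and $t\le T$.

*Proof:* By (8), it suffices to prove the first bound. We have $\|\bar x_1\|\le\|\boldsymbol v_1\|\le R$. Suppose that $\|\bar x_t\|\le R<\|\bar x_{t+1}\|$. By (5), there is an $i$ such that $x^+:=\bar x_t-\eta_tg_t^i$ has norm greater than $R$. The midpoint $z$ of $\bar x_t$ and $x^+$ is within $H\eta_1/2$ of both points, so

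$$\beta\|z\|>\beta R-\tfrac12H\eta_1=C_{\mathcal X}+D+\tfrac12H\eta_1\ge C_{\mathcal X}+\|z-x_t^i\|.$$

Lemma V.4 now gives $\|x^+\|^2-\|\bar x_t\|^2=-2\eta_t(g_t^i)^\top z\le0$, a contradiction. ∎

## VI. Logarithmic and square-root agent regret

It remains to insert the learning rates. Every bound in this section holds for all $T\ge1$, all agents $j$, and all $u\in\mathbb R^d$.

**Theorem VI.1. (Logarithmic agent regret):** Assume (A1)–(A3), and let the costs be $p$-strongly convex on $\bar{\mathcal B}(\rho)$ for some $\rho>C_{\mathcal X}/\beta$. Take $\eta_t=1/(\tilde pt)$ with $\tilde p\in(0,p]$. Let $n_T$ be the number of rounds $t\le T$ in which some $x_t^i$ lies outside $\bar{\mathcal B}(\rho)$. Then

$$\frac2N\mathcal R^j(u)\le\frac{H^2(6\Gamma+1)}{\tilde p}(1+\log T)+6H\Gamma\|\boldsymbol v_1\|+\tilde p(R+\rho)^2n_T. \tag{9}$$

*Proof:* By Lemma V.4 with $z=x$, every cost is nondecreasing along rays from the origin beyond radius $\rho$. Projecting $u$ radially onto $\bar{\mathcal B}(\rho)$ therefore cannot decrease the regret, and we may assume $\|u\|\le\rho$. Apply Lemma V.1 with $p_t=0$ in the $n_T$ exceptional rounds and $p_t=\tilde p$ in the others. The terms of its first sum vanish except in the exceptional rounds, where they are at most $\tilde p(R+\rho)^2$ by Proposition V.5. For the second sum, use (8) and $\sum_{t\le T}\eta_t\le(1+\log T)/\tilde p$. ∎

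We show below that $n_T=0$ under the hypotheses of [1], and that $n_T$ is always bounded independently of $T$.

**Theorem VI.2. (Square-root agent regret):** Assume (A1)–(A3), and take $\eta_t=2^{-m/2}$ for $2^m\le t<2^{m+1}$, $m\ge0$. Then

$$\frac2N\mathcal R^j(u)\le6H\Gamma\|\boldsymbol v_1\|+\Big(2\sqrt2\,H^2(6\Gamma+1)+(R+\|u\|)^2\Big)\sqrt T. \tag{10}$$

*Proof:* Apply Lemma V.1 with $p_t=0$. The coefficients in its first sum are nonnegative and add up to $1/\eta_T\le\sqrt T$, and $\|\bar x_t-u\|\le R+\|u\|$ by Proposition V.5. For the second sum, use (8) and $\sum_{t\le T}\eta_t\le\sum_{t\le T}\sqrt{2/t}\le2\sqrt{2T}$. ∎

To recover the exact statements of [1], we recall its constants. For $\beta\in(0,1]$ and any $\epsilon\in(0,\beta)$, they are

$$C_{\mathcal U}:=\frac{16\mu/9}{1-\big(1-\frac{\tilde\delta}{4N^2}\big)^{1/B}},\qquad C_{\mathcal{IU}}:=\tfrac{16}9\mu\|\boldsymbol v_1\|+C_{\mathcal U}\sqrt NH\eta_1,$$

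$$r_\beta:=\max\Big\{\frac{C_{\mathcal X}+C_{\mathcal{IU}}}{\beta\sqrt{1-\epsilon^2}-\epsilon\sqrt{1-\beta^2}},\ \frac{H\eta_1}{2\epsilon}\Big\},$$

$$C(\beta):=\sqrt N(r_\beta+H\eta_1)+\sqrt K\|\boldsymbol v_1\|+C_{\mathcal{IU}}.$$

**Corollary VI.3. (Theorems VI.1 and VI.2 of [1]):** Assume (A1) and (A3).

(i) Suppose that each cost has a nonempty set of minimizers contained in $\bar{\mathcal B}(C_{\mathcal X}/2)$ and is $p$-strongly convex on $\bar{\mathcal B}(C(\beta))$, where $\beta=pC_{\mathcal X}/(2H)$. With the learning rates of Theorem VI.1,

$$2\mathcal R^j(u)\le\frac{NH^2(4\sqrt NC_{\mathcal U}+1)}{\tilde p}(1+\log T)+4NHC_{\mathcal U}\|\boldsymbol v_1\|+N\tilde p\|\bar x_1-u\|^2. \tag{11}$$

(ii) Suppose that (A2) holds. With the learning rates of Theorem VI.2, $2\mathcal R^j(u)\le\frac{\sqrt2}{\sqrt2-1}\alpha\sqrt T$, where

$$\alpha:=4NHC_{\mathcal U}C(\beta)+NH^2(4\sqrt NC_{\mathcal U}+1)+N(r_\beta+H+\|u\|)^2.$$

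*Proof:* For $0<a\le1/4$ we have $1-(1-a)^{1/B}\le-\frac1B\log(1-a)\le\frac{4a}{3B}$. Taking $a=\tilde\delta/(4N^2)$ gives $C_{\mathcal U}\ge\frac83\Gamma\ge\Gamma+1$. Thus $C_{\mathcal{IU}}\ge D+H\eta_1$, and

$$6\Gamma\le4C_{\mathcal U},\qquad R\le r_\beta,\qquad R+D+\|\boldsymbol v_1\|\le C(\beta). \tag{12}$$

Part (ii) follows term by term from (10), (12), and $2\sqrt2\le\sqrt2/(\sqrt2-1)$.

For (i), let $\rho:=C(\beta)$, so that $\rho\ge R+D>C_{\mathcal X}/\beta\ge C_{\mathcal X}$. Let $y$ minimize a cost and let $\|x\|>C_{\mathcal X}$. The segment from $y$ to $x$ begins with a piece of length $C_{\mathcal X}/2$ inside $\bar{\mathcal B}(\rho)$. Since $0$ is a subgradient at $y$, every subgradient $g$ at $x$ has slope at least $pC_{\mathcal X}/2=\beta H\ge\beta\|g\|$ along this segment. This is (A2). Proposition V.5 gives $n_T=0$, and (11) follows from (9) and (12). ∎

This completes the proof of the two theorems of [1]. We now examine the hypotheses of the first.

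**Remark VI.4. (The radius of strong convexity):** Strong convexity and bounded subgradients are known to conflict on large sets; see, e.g., [14]. Along a diameter of $\bar{\mathcal B}(\rho)$, the slope gains at least $2p\rho$ and stays in $[-H,H]$, so $\rho\le H/p$. However, the radius prescribed in [1, Theorem VI.1] satisfies $C(\beta)>C_{\mathcal X}/\beta=2H/p$. That theorem, and with it Corollary VI.3(i), is therefore vacuous as stated.

Our Theorem VI.1 does not have this defect. Let $h(s):=ps^2/2$ for $s\le H/p$ and $h(s):=Hs-H^2/(2p)$ otherwise. The costs $h(\|x-y_t^i\|)$ with $\|y_t^i\|\le C_{\mathcal X}<H/(2p)$ satisfy its hypotheses with $\beta=1$ and $\rho=H/p-C_{\mathcal X}$. •

The next result shows that (9) is logarithmic in $T$ for every admissible radius.

**Proposition VI.5. (Finitely many exceptional rounds):** Under the hypotheses of Theorem VI.1, $n_T$ is bounded by a constant that depends only on $N,B,\tilde\delta,\mu,H,p,\tilde p,\beta,C_{\mathcal X},\rho$, and $\|\boldsymbol v_1\|$.

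*Proof:* Put $r:=C_{\mathcal X}/\beta$ and $\gamma:=(\rho-r)/4$. By Lemma V.4, the slope of a cost along any ray from the origin is nonnegative at radius $r+\gamma$. It is therefore at least $p\gamma$ from radius $r+2\gamma$ on. Thus $g^\top x\ge2p\gamma^2$ for every subgradient $g$ at a point $x$ with $\|x\|\ge r+2\gamma$.

The right side of (7) tends to zero, since $\{\theta_n\}$ is summable and $\eta_t\to0$. So there is $t_1$, depending only on the listed quantities, such that $\Delta_t+H\eta_t\le\min\{\gamma,p\gamma^2/H\}$ for $t_1\le t\le T$. Consider such a round. If $\|x_t^i\|<r+2\gamma$ for some $i$, then $\|\bar x_{t+1}\|\le r+3\gamma$. Otherwise, (5) gives

$$\|\bar x_{t+1}\|^2\le\|\bar x_t\|^2-2\eta_t(2p\gamma^2-H\Delta_t)+H^2\eta_t^2\le\|\bar x_t\|^2-2p\gamma^2\eta_t.$$

By Proposition V.5 and induction,

$$\|\bar x_t\|^2\le\max\Big\{(r+3\gamma)^2,\ R^2-2p\gamma^2\sum_{s=t_1}^{t-1}\eta_s\Big\}.$$

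The harmonic series diverges, so the maximum equals $(r+3\gamma)^2$ from some round on, and this round depends only on the listed quantities. From then on, $\|x_t^i\|\le r+4\gamma=\rho$ for all $i$. ∎

**Remark VI.6. (The transient term is needed):** Under the weaker hypotheses, (11) cannot hold for all initial states. Give every agent the cost $h(\|x\|)$ from Remark VI.4. Start all agents at one point of norm $H(2+\log T)/\tilde p$, with zero auxiliary states. They remain in agreement, and their norm stays at least $H/p$ for $T$ rounds. Hence $\mathcal R^j(0)\ge NTH^2/(2p)$, whereas the right side of (11) is $\mathcal O(\log^2T)$. •

## VII. Conclusions

We have derived both regret bounds of [1] from the centralized telescoping sum and two elementary facts. Inequality (6) contracts the disagreement in each block of rounds, and the midpoint test confines the mean estimate to a fixed ball. The same tools give logarithmic regret whenever the costs are $\beta$-central and strongly convex on a ball of radius greater than $C_{\mathcal X}/\beta$, with a coefficient of $\log T$ of order $N^3B/\tilde\delta$. We have not addressed whether this dependence on $N$ is optimal for the dynamics (3).
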